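# A barrier function algorithm with a performance guarantee for the Euclidean traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems for networks of Hopfield–Tank type say nothing about the length of the resulting tour. We give a continuation scheme, on the same $n^2$ variables, in which every descending sequence of local minimum points leads to a short tour. The objective is modified: the range of the couplings along the tour is halved from stage to stage, and the requirement that each city be visited once is imposed by a quadratic penalty built from the distances. Suppose that the cities lie in a Euclidean space of fixed dimension $p\ge2$ and that the barrier parameter is small. Then one linear assignment turns the last point of any such sequence into a tour within a factor $O(\log n)$ of the optimum. For cities in the unit cube the tour has length $O(n^{1-1/p})$, which gives a constant factor for uniformly random cities. The logarithm cannot be removed for this scheme. An entropy-barrier descent algorithm attains both bounds in $O(n^3)$ iterations from any starting point. The main tool is an inequality between transport cost, energy distance and optimal tour length.

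*Keywords:* Traveling salesman problem; Hopfield–Tank network; Entropy-type barrier function; Energy distance; Approximation ratio

## 1. Introduction

The traveling salesman problem (TSP) has been the standard test for optimization neural networks since Hopfield and Tank (1985) wrote the tour length as a quadratic function of $n^2$ city–position variables. Wilson and Pawley (1988) reported that this network scales poorly. Bruck and Goodman (1990) showed that the stable states of an efficiently constructible network cannot all be optimal unless NP = co-NP. Smith (1999) surveys the early work.

Later methods tried to avoid bad local minima by deterministic annealing. Peterson and Söderberg (1989) enforced one family of assignment constraints exactly and penalized the other. The softassign algorithm of Rangarajan, Gold and Mjolsness (1996) enforces both, and it converges when the objective is concave (Rangarajan, Yuille & Mjolsness, 1999). Dang and Xu (2001) combined an entropy-type barrier with Lagrange multipliers and proved that the limit points of their iteration are stationary without any concavity assumption. Their goal was a tour of high quality, obtained by following minimum points through a sequence of barrier problems, but their evidence on quality was numerical. We know of no algorithm in this family with a proved nontrivial approximation ratio for the Euclidean TSP.

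In this paper we reach that goal by changing the sequence of problems. We keep the variables, the barrier and the form of the descent direction. The barrier parameter stays small, and the quantity that decreases is the range of the couplings. The objective remains quadratic, with coefficients linear in the distances.

Let the cities lie in $\mathbb R^p$, with $p\ge2$ fixed. At each of $\log_2n$ stages take *any* local minimum point whose value is no greater than that of the preceding point, and round the last one by a linear assignment. We prove that the tour is within a factor $O(\log n)$ of optimal, and that it has length $O(n^{1-1/p})$ when the cities lie in the unit cube. We also give an algorithm that attains these bounds in polynomially many operations.

These are the orders that Chandra, Karloff and Tovey (1999) proved for 2-opt, whose exact ratio in the plane is $\Theta(\log n/\log\log n)$ (Brodowsky, Hougardy & Zhong, 2023). They do not compete with the approximation scheme of Arora (1998). We claim no guarantee for the unmodified algorithm of Dang and Xu.

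Several ingredients have been used before.

- Shrinking neighborhoods and growing rings appear in Angéniol, de La Croix Vaubois and Le Texier (1988). Related coarse-to-fine ideas appear in Durbin and Willshaw (1987) and Mjolsness, Garrett and Miranker (1991).
- Stabilizing terms specific to the TSP are discussed by Jönsson and Söderberg (2001).
- Our penalty is the energy distance (Székely & Rizzo, 2013). Chauffert, Ciuciu, Kahn and Weiss (2015) fit points and curves to measures with such discrepancies.
- The energy distance is bounded by the transport cost (Bottou, Arjovsky, Lopez-Paz & Oquab, 2017). Converse bounds with dimension-dependent exponents are also known (Auricchio, Brigati, Giudici & Toscani, 2025).

We need a converse with the one-dimensional exponent, whose constant is the optimal tour length. We derive it from the traveling salesman theorem of Jones (1990) and Okikiolu (1992).

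Section 2 defines the barrier problems and proves the guarantee. Section 3 gives the algorithm and bounds its number of iterations. Section 4 proves the transport inequality. Section 5 treats a translation-invariant network and a randomized scheme that keeps both families of constraints. Section 6 contains two examples, and Section 7 concludes.

## 2. Barrier and penalty functions

Let $x_1,\dots,x_n\in\mathbb R^p$, $p\ge2$, be the cities, not all equal, and let $d_{ij}=|x_i-x_j|$. Write $L$ for the optimal tour length and $\Delta=\max d_{ij}$, so that $\Delta\le L/2$. We assume $n=2^r\ge4$. This can be arranged by repeating cities, which does not change $L$, and skipping the repetitions in the final tour. The letter $C$ denotes constants that depend only on $p$.

Let $S$ be the set of nonnegative $n\times n$ matrices $v$ whose columns $v_1,\dots,v_n$ each sum to one. The entry $v_{ik}$ is the weight of city $i$ at position $k$, and positions are read cyclically. Let $P\subset S$ be the set of doubly stochastic matrices. Put $D=(d_{ij})$ and $D(a,a')=a^{\mathrm T}Da'$. Dang and Xu (2001) consider

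$$\min_{v\in P}\ \sum_kD(v_k,v_{k+1})-\frac\rho2\sum_{i,k}v_{ik}^2, \tag{1}$$

and add $\beta$ times the barrier

$$b(v)=\sum_{i,k}(v_{ik}\ln v_{ik}-v_{ik}).$$

On $S$ the function $b$ is continuous and convex, and its values differ by at most $n\ln n$. We always take $0\le\beta\le\Delta/n^2$, so that

$$\beta\,|b(v)-b(w)|\le\Delta/2\qquad(v,w\in S). \tag{2}$$

For $\nu\in\mathbb R^n$ with zero sum, define the energy distance and the transport cost by

$$Q(\nu)=-D(\nu,\nu),\qquad W(\nu)=\max\Big\{\sum_i\nu_if(x_i):\ f \text{ is 1-Lipschitz on }\mathbb R^p\Big\}.$$

We have $Q\ge0$; see (10) below. Let $\delta_i$ be the $i$th unit vector. For probability vectors $a,a',a''$,

$$D(a,a'')\le D(a,a')+D(a',a''),\qquad \sum_ia_i\,Q(\delta_i-a)=D(a,a). \tag{3}$$

The first relation is the triangle inequality, and the second follows by expansion. Call $f\in\mathbb R^n$ *$\alpha$-Lipschitz* if $|f_i-f_j|\le\alpha d_{ij}$ for all $i,j$. For a probability vector $a$, the vector $Da$ is 1-Lipschitz.

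**Theorem 1.** There is a constant $K\ge2\sqrt p$, depending only on $p$, such that every $\nu$ with zero sum satisfies the following.

(a) $W(\nu)^2\le KL\,Q(\nu)$.

(b) If the cities lie in $[0,1]^p$ and $m\ge1$, then
$$W(\nu)\le\big(Km^{1-1/p}Q(\nu)\big)^{1/2}+\tfrac12Km^{-1/p}\sum_i|\nu_i|.$$

The proof is given in Section 4. Part (b) is an interpolation estimate of a familiar kind, and the new part is (a).

To use both parts at once, let $\Lambda_m=KL$ for all $m$. For cities in the unit cube we may instead let $\Lambda_m=Km^{1-1/p}$ for all $m$. Everything below holds with either choice, and in both cases $\Delta\le\Lambda_m/2$.

For $v\in S$ let $\nu(v)=\sum_kv_k-(1,\dots,1)^{\mathrm T}$ be the violation of the row constraints. Since $\sum_i|\nu_i(v)|\le2n$, Theorem 1 gives

$$W(\nu(v))\le\sqrt{\Lambda_mQ(\nu(v))}+\ell\Lambda_m,\qquad \ell=n/m. \tag{4}$$

**Lemma 1.** For every $v\in S$ there is $\bar v\in P$ such that
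$$\sum_kf_k^{\mathrm T}(\bar v_k-v_k)\le\alpha W(\nu(v))$$
whenever $f_1,\dots,f_n$ are $\alpha$-Lipschitz.

**Proof.** Let $s_i=\sum_kv_{ik}$. By Kantorovich–Rubinstein duality there is a nonnegative matrix $\gamma$ with row sums $s_i$, column sums one, and $\sum\gamma_{ij}d_{ij}=W(\nu(v))$. Put $\bar v_{jk}=\sum_iv_{ik}\gamma_{ij}/s_i$, omitting the terms with $s_i=0$. Then $\bar v\in P$, and

$$\sum_kf_k^{\mathrm T}(\bar v_k-v_k)=\sum_{i,j,k}\frac{v_{ik}\gamma_{ij}}{s_i}\big((f_k)_j-(f_k)_i\big)\le\alpha\sum_{i,j}\gamma_{ij}d_{ij}.\qquad\square$$

Call $v\in S$ *$\epsilon$-stationary* for a function $g$ if $\langle\nabla g(v),w-v\rangle\ge-\epsilon$ for all $w\in S$.

**Lemma 2.** Let $g(v)=G(v)+\kappa Q(\nu(v))$ with $\kappa>0$. Suppose that $v$ is $\epsilon$-stationary for $g$ and that every column of $\nabla G(v)$ is $\alpha$-Lipschitz. Then, with $\ell=n/m$,

$$2\kappa Q(\nu(v))\le\alpha W(\nu(v))+\epsilon,\qquad \kappa Q(\nu(v))\le\Big(\frac{\alpha^2}{4\kappa}+\alpha\ell\Big)\Lambda_m+\epsilon.$$

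**Proof.** Take $w=\bar v$. Since $\nu(\bar v)=0$, the derivative of the penalty in the direction $\bar v-v$ is $-2\kappa Q(\nu(v))$. Lemma 1 now gives the first inequality. The second follows from it by (4) and $\alpha\sqrt{\Lambda_mQ}\le\kappa Q+\alpha^2\Lambda_m/(4\kappa)$. $\square$

We now define the sequence of problems. For $m=2,4,\dots,n$, divide the positions into $m$ consecutive blocks of length $\ell=n/m$. Let $u_j$ be the mean of the columns of $v$ in block $j$, with $u_{m+1}=u_1$. Put

$$T_m(v)=\sum_{j=1}^mD(u_j,u_{j+1}),\qquad A_m(v)=\sum_{j=1}^mD(u_j,u_j),\qquad R_m(v)=\frac{Q(\nu(v))}{\ell^2},$$

and let $G_m=T_m+2A_m$ and $g_m=G_m+R_m$. The barrier problem at level $m$ is

$$\min_{v\in S}\ e_m(v;\beta)=g_m(v)+\beta b(v). \tag{5}$$

The term $2A_m$ replaces the $\rho$-term of (1). On a permutation matrix $A_n=R_n=0$, so $g_n$ is the tour length.

We shall use three properties of these functions.

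1. A column of $\nabla G_m$ in block $j$ equals $D(u_{j-1}+u_{j+1}+4u_j)/\ell$, so it is $(6/\ell)$-Lipschitz.
2. $G_m$ is concave on $S$. If the $u_j$ change by vectors $\xi_j$ with zero sum, the quadratic part of the change is $-\frac12\sum Q(\xi_j+\xi_{j+1})-\sum Q(\xi_j)$.
3. $g_m$ depends only on the $u_j$. If a single $u_j$ changes by $\xi$, the quadratic part of the change in $g_m$ is $-2Q(\xi)+Q(\xi)=-Q(\xi)$.

Call $v$ *settled at level $m$* if it is $\Delta$-stationary for $g_m$ and $A_m(v)\le\Delta$. For such a point, Lemma 2 with $\alpha=6/\ell$ and $\kappa=\ell^{-2}$ gives

$$R_m(v)\le15\Lambda_m+\Delta\le16\Lambda_m. \tag{6}$$

**Lemma 3.** If $0\le\beta\le\Delta/n^2$, every local minimum point $v$ of (5) is settled at level $m$.

**Proof.** Let $\beta>0$. All entries of $v$ are positive, because otherwise the derivative of $b$ toward the uniform matrix is $-\infty$. The first-order condition, the convexity of $b$ and (2) give

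$$\langle\nabla g_m(v),w-v\rangle=-\beta\langle\nabla b(v),w-v\rangle\ge-\beta\big(b(w)-b(v)\big)\ge-\Delta.$$

The first-order condition also shows that, within each column, $v_{ik}$ is proportional to $\exp(-\beta^{-1}\partial g_m/\partial v_{ik})$. Columns in the same block have the same gradient, so every column in block $j$ equals $u_j$.

Add the same small multiple of a zero-sum vector $\xi$ to all these columns. By property 3, the second-order condition reads

$$2Q(\xi)\le\beta\ell\sum_t\xi_t^2/(u_j)_t.$$

For $\xi=\delta_i-u_j$ the last sum is $1/(u_j)_i-1$. Averaging over $i$ with weights $(u_j)_i$ and using (3), we get $2D(u_j,u_j)\le\beta\ell(n-1)$. Hence $A_m(v)\le\beta n^2/2\le\Delta$.

Let $\beta=0$. Then $v$ is 0-stationary. If some $u_j$ gave weight to cities $i,i'$ with $d_{ii'}>0$, we could move $u_j$ in both directions $\pm(\delta_i-\delta_{i'})$. By property 3, one of them would decrease $g_m$. Hence $A_m(v)=0$. $\square$

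The next lemma bounds the cost of passing to a finer level.

**Lemma 4.** For $m<n$ and $v\in S$, $\ g_{2m}(v)\le g_m(v)+5A_m(v)+3R_m(v)$.

**Proof.** Let $u_j'$ and $u_j''$ be the means over the two halves of block $j$. By (3),

$$\sum_jD(u_j'',u_{j+1}')\le\sum_j\big[D(u_j'',u_j)+D(u_j,u_{j+1})+D(u_{j+1},u_{j+1}')\big]=T_m+2A_m.$$

Put $s_j=D(u_j',u_j')+D(u_j'',u_j'')$. Then $s_j+2D(u_j',u_j'')=4D(u_j,u_j)$. Together with $Q(u_j'-u_j'')\ge0$, this gives $s_j\le2D(u_j,u_j)$. Therefore

$$D(u_j',u_j'')+2s_j=2D(u_j,u_j)+\tfrac32s_j\le5D(u_j,u_j).$$

Adding the two estimates gives $G_{2m}\le T_m+7A_m=G_m+5A_m$. Finally, $R_{2m}=4R_m$. $\square$

A *rounding* of $v\in S$ is a permutation $\pi$ that minimizes $\sum_kD(\delta_{\pi(k)},v_k)$. Finding one is a linear assignment problem.

**Lemma 5.** If $\pi$ is a rounding of $v$, the tour $\pi(1),\dots,\pi(n)$ has length at most $g_n(v)+3\Lambda_n$.

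**Proof.** Write $\nu=\nu(v)$. By Birkhoff's theorem and Lemma 1 with $f_k=Dv_k$, the assignment has cost at most $\sum_kD(\bar v_k,v_k)\le A_n+W(\nu)$. By (3),

$$d_{\pi(k),\pi(k+1)}\le D(\delta_{\pi(k)},v_k)+D(v_k,v_{k+1})+D(v_{k+1},\delta_{\pi(k+1)}).$$

Thus the length is at most $T_n+2A_n+2W(\nu)$. By (4), $2W(\nu)\le Q(\nu)+3\Lambda_n$. $\square$

Call $v^1,\dots,v^r\in S$ *admissible* if each $v^q$ is settled at level $2^q$ and

$$g_{2^q}(v^q)\le g_{2^q}(v^{q-1})+\Delta,\qquad q=2,\dots,r.$$

**Theorem 2.** Let the cities lie in $\mathbb R^p$, $p\ge2$. For $q=1,\dots,r$ let $0\le\beta_q\le\Delta/n^2$, and let $v^q$ be any local minimum point of $e_{2^q}(\cdot\,;\beta_q)$ on $S$. Suppose that

$$e_{2^q}(v^q;\beta_q)\le e_{2^q}(v^{q-1};\beta_q),\qquad q=2,\dots,r.$$

Then every rounding of $v^r$ is a tour of length at most

$$70KL\log_2n. \tag{7}$$

If the cities lie in $[0,1]^p$, its length is also at most

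$$240Kn^{1-1/p}. \tag{8}$$

The same bounds hold for every admissible sequence.

**Proof.** By Lemma 3 and (2) the sequence is admissible, so it suffices to treat admissible sequences. By (6), $g_2(v^1)\le4\Delta+16\Lambda_2\le18\Lambda_2$. For $m=2^q<n$, Lemma 4 and (6) give

$$g_{2m}(v^{q+1})\le g_m(v^q)+6\Delta+48\Lambda_m\le g_m(v^q)+51\Lambda_m.$$

By Lemma 5, the tour has length at most $70\sum_{q=1}^r\Lambda_{2^q}$. The choice $\Lambda_m=KL$ gives (7). The choice $\Lambda_m=Km^{1-1/p}$ gives (8), because $1-1/p\ge1/2$ and $70/(1-2^{-1/2})<240$. $\square$

The theorem does not restrict how each minimum point is found or how far it lies from its predecessor. For independent uniform cities in the unit cube, $L/n^{1-1/p}$ tends almost surely to a positive constant (Beardwood, Halton & Hammersley, 1959). Hence, almost surely for all large $n$, every sequence in Theorem 2 gives a tour within a constant factor of optimal.

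## 3. The algorithm

Fix $0<\beta\le\Delta/n^2$. At level $m$ define $h(v)\in S$ by

$$h_{ik}(v)=\frac{\exp(-\beta^{-1}\partial g_m(v)/\partial v_{ik})}{\sum_j\exp(-\beta^{-1}\partial g_m(v)/\partial v_{jk})}.$$

This point minimizes $\langle\nabla g_m(v),w\rangle+\beta b(w)$ over $w\in S$. Thus $h(v)-v$ is the descent direction of Dang and Xu (2001), applied to (5). The column multipliers are supplied by the denominator. The role of the row multipliers is played by the explicit vector $-2\ell^{-2}D\nu(v)$, so no inner iteration is needed.

**Step 0:** Choose any $v\in S$ and let $m=2$.

**Step 1:** If $v$ is $\Delta$-stationary for $g_m$, go to Step 2. Otherwise replace $v$ by $v+\theta(h(v)-v)$ and repeat Step 1. Here $\theta=1/(8m^2)$, or any number in $[0,1]$ that gives a value of $e_m$ at least as small.

**Step 2:** If $A_m(v)\le\Delta$, go to Step 3. Otherwise choose a block $j$ with the largest $D(u_j,u_j)$. Replace all its columns by one unit vector $\delta_i$, with $i$ chosen to minimize $g_m$. Go to Step 1.

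**Step 3:** If $m<n$, double $m$ and go to Step 1. Otherwise return a rounding of $v$.

The test in Step 1 requires only the smallest entry of each column of the gradient. Step 2 moves the algorithm away from fractional stationary points.

**Theorem 3.** For cities in $\mathbb R^p$, $0<\beta\le\Delta/n^2$ and any starting point, the algorithm stops after $O(n^3)$ updates of $v$. Its tour satisfies (7), and it satisfies (8) if the cities lie in the unit cube.

**Proof.** Consider an update in Step 1, and write $h=h(v)$. Since $v$ is not $\Delta$-stationary, the minimizing property of $h$ and (2) give

$$\langle\nabla g_m(v),h-v\rangle+\beta\big(b(h)-b(v)\big)\le-\Delta/2.$$

The function $G_m$ is concave and $b$ is convex. Also $Q(a-a')\le2\Delta$ for probability vectors, so $\ell^{-2}Q(\nu(h)-\nu(v))\le2m^2\Delta$. Hence, for $0\le\theta\le1$,

$$e_m(v+\theta(h-v);\beta)\le e_m(v;\beta)-\theta\Delta/2+2\theta^2m^2\Delta. \tag{9}$$

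The update therefore lowers $e_m$ by at least $\Delta/(32m^2)$.

Consider an update in Step 2. If $i$ is drawn from $u_j$, the linear part of the change in $g_m$ has mean zero. By property 3 and (3), the whole change has mean $-D(u_j,u_j)<-\Delta/m$. The barrier term rises by at most $\beta\ell\ln n\le\Delta/(2m)$. So this update lowers $e_m$ by at least $\Delta/(2m)$.

We always have $G_m\le3m\Delta$ and $W(\nu(v))\le n\Delta$. At a point settled at level $m$, the first inequality of Lemma 2 then gives $R_m\le4m\Delta$. Consequently $g_m\le11m\Delta$ when level $m$ begins. This also holds for $m=2$, since $R_2\le8\Delta$ on $S$.

As $g_m\ge0$, it follows from (2) that level $m$ has at most $384m^3$ updates. The points at which the levels end are settled, and by (2) they form an admissible sequence. Theorem 2 now applies. $\square$

Each update takes polynomially many arithmetic operations and evaluations of the exponential function. The algorithm needs neither $L$ nor $K$.

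## 4. Proof of the transport inequality

We regard $\nu$ as a signed measure with mass $\nu_i$ at $x_i$, and write $\nu(f)=\sum\nu_if(x_i)$. By rotation invariance and scaling,
$$|x|=c_p\int(1-\cos\langle\omega,x\rangle)\,|\omega|^{-p-1}d\omega$$
for some $c_p>0$. Since $\nu$ has total mass zero,

$$Q(\nu)=c_p\int_{\mathbb R^p}|\hat\nu(\omega)|^2\,|\omega|^{-p-1}\,d\omega. \tag{10}$$

In this section $s$ ranges over $1,\frac12,\frac14,\dots$ and $z$ ranges over $s\mathbb Z^p$. Put $B_{s,z}=z+[-s,s]^p$. An *$(s,z)$-bump* is a smooth function $\psi$ supported in $B_{s,z}$ such that $|\partial^a\psi|\le s^{-|a|}$ for all multi-indices with $|a|\le p$.

**Lemma 6.** If $\psi_{s,z}$ is an $(s,z)$-bump for each pair $(s,z)$, then
$$\sum_{s,z}s\,\nu(\psi_{s,z})^2\le CQ(\nu).$$

**Proof.** Fix $s$. Let $t_z=\nu(\psi_{s,z})$ and $\Psi=\sum_zt_z\psi_{s,z}$, which is a finite sum. The cubes $B_{s,z}$ have bounded overlap, so Plancherel's theorem gives

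$$\int|\hat\Psi|^2(1+s|\omega|)^{2p}d\omega\le C\sum_{|a|\le p}s^{2|a|}\|\partial^a\Psi\|_2^2\le Cs^p\sum_zt_z^2.$$

Now $\sum_zt_z^2=\nu(\Psi)=(2\pi)^{-p}\int\hat\Psi\,\overline{\hat\nu}$. The Cauchy–Schwarz inequality yields

$$\sum_zt_z^2\le Cs^p\int|\hat\nu|^2(1+s|\omega|)^{-2p}d\omega.$$

Since $2p>p+1$, we have $\sum_ss^{p+1}(1+s|\omega|)^{-2p}\le C|\omega|^{-p-1}$. Multiply the last display by $s$, sum over $s$, and use (10). $\square$

We next expand a Lipschitz function in bumps by means of local affine approximations, in the spirit of Dorronsoro (1985). Call $(s,z)$ *active* if $B_{s,z}$ contains a city. For $s\le\frac12$, a *parent* of an active pair $(s,z)$ is an active pair $(2s,z')$ whose cube meets $B_{s,z}$.

**Lemma 7.** Suppose that $\Delta\le\max(4,\sqrt p)$, and let $f$ be 1-Lipschitz on $\mathbb R^p$. For each active pair let $F_{s,z}$ be a 1-Lipschitz affine function that agrees with $f$ at some point of $B_{s,z}$. For $s\le\frac12$, suppose that
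$$|F_{s,z}-F_{2s,z'}|\le\epsilon_{s,z}\,s\quad\text{on }B_{s,z}$$
for every parent $(2s,z')$. Then, for every scale $s_0$,

$$|\nu(f)|\le Cs_0\sum_i|\nu_i|+C\,Q(\nu)^{1/2}\Big(1+\sum_{s_0\le s\le1/2}\ \sum_{z\ \mathrm{active}}\epsilon_{s,z}^2\,s\Big)^{1/2}.$$

**Proof.** Subtracting a constant, we may assume $f(x_1)=0$. Fix a smooth $\varphi\ge0$, supported in $[-1,1]^p$, whose integer translates sum to one. Put

$$\varphi_{s,z}(x)=\varphi\big((x-z)/s\big),\qquad f_s=\sum_{z\ \mathrm{active}}\varphi_{s,z}F_{s,z}.$$

At each city the active $\varphi_{s,z}$ sum to one, and therefore $|f-f_s|\le Cs$ there. This bounds $|\nu(f-f_{s_0})|$ by the first term of the claim.

The function $f_1$ has at most $C$ terms, each equal to $C$ times a $(1,z)$-bump. For $s\le\frac12$ we have, at each city,

$$f_s-f_{2s}=\sum_{z\ \mathrm{active}}\varphi_{s,z}\sum_{\text{parents }(2s,z')}\varphi_{2s,z'}\,(F_{s,z}-F_{2s,z'}).$$

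A pair has at most $C$ parents. An affine function bounded by $\epsilon_{s,z}s$ on $B_{s,z}$ has gradient at most $\epsilon_{s,z}$ in norm. By the product rule, the term with index $z$ is thus $C\epsilon_{s,z}s$ times an $(s,z)$-bump.

Write $f_{s_0}=f_1+\sum_{s_0\le s\le1/2}(f_s-f_{2s})$ and apply $\nu$. The Cauchy–Schwarz inequality and Lemma 6 give the second term of the claim. $\square$

For part (a) we use the following theorem of Jones (1990) in the plane and Okikiolu (1992) in general. Let $E\subset\mathbb R^N$ be compact and connected. For a dyadic cube $I$ with side length $|I|$, let $3I$ be the concentric cube three times as wide. Let $\sigma(I)$ be the least number such that $E\cap3I$ lies within distance $\sigma(I)|I|$ of some line. Then

$$\sum_I\sigma(I)^2\,|I|\le C_N\,\mathcal H^1(E), \tag{11}$$

where $\mathcal H^1$ denotes length.

**Proof of Theorem 1.** Let $f$ be 1-Lipschitz.

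*Part (b).* Let $F_{s,z}$ be the constant $f(z)$. We may take $\epsilon_{s,z}=C$, and there are at most $Cs^{-p}$ active pairs at scale $s$. The double sum in Lemma 7 is therefore at most $Cs_0^{1-p}$. Choose $s_0$ with $\frac12m^{-1/p}<s_0\le m^{-1/p}$ and maximize over $f$.

*Part (a).* Both sides are homogeneous of degree two under dilation of the cities, so we may assume $\Delta=4$. Let $\Gamma$ be an optimal tour, drawn as a closed polygon. Write $\tilde x=(x,f(x))$, and let
$$E=\{\tilde x:x\in\Gamma\}\subset\mathbb R^{p+1}.$$
This set is compact and connected, and its length is at most $\sqrt2L$.

For each active pair choose a city $y\in B_{s,z}$ and a point $y'\in\Gamma$ with $|y'-y|=s$. Such a point exists because $\Gamma$ is connected and contains a point at distance at least $2$ from $y$. Define

$$F_{s,z}(x)=f(y)+\frac{f(y')-f(y)}{s^2}\,\langle y'-y,\,x-y\rangle.$$

This function is 1-Lipschitz and agrees with $f$ at $y$ and $y'$.

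Let $s\le\frac12$, and let $\zeta,\zeta'$ be the two points chosen for a parent $(2s,z')$. The points $\tilde y',\tilde\zeta,\tilde\zeta'$ lie within distance $Ms$ of $\tilde y$, for a power of two $M$ that depends only on $p$. Let $I=I(s,z)$ be a dyadic cube in $\mathbb R^{p+1}$ of side $Ms$ that contains $\tilde y$, and put $\sigma=\sigma(I)$. All four points belong to $E\cap3I$, so they lie within $M\sigma s$ of one line. We claim that

$$|F_{s,z}-F_{2s,z'}|\le C\sigma s\quad\text{on }B_{s,z}. \tag{12}$$

We first compare the gradients. Let $\tau_0$ be a unit vector along the line. The chords $\tilde y'-\tilde y$ and $\tilde\zeta'-\tilde\zeta$ have length at least $s$, and their components orthogonal to $\tau_0$ have length at most $2M\sigma s$. Their unit directions $\tau$ and $\tau'$ can therefore be signed so that both lie within $C\sigma$ of $\tau_0$.

Write $\tau=(\mathbf t,t)\in\mathbb R^p\times\mathbb R$. Then $|\mathbf t|^2\ge\frac12$, because $f$ is 1-Lipschitz, and
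$$\nabla F_{s,z}=t\,\mathbf t/|\mathbf t|^2.$$
This expression is even in $\tau$, and it is Lipschitz on the set of unit vectors with $|\mathbf t|^2\ge\frac12$. The same formula gives $\nabla F_{2s,z'}$ in terms of $\tau'$. Hence the two gradients differ by at most $C\sigma$.

We next compare the values at $\zeta$. The affine function $\Phi(x,\eta)=\eta-F_{s,z}(x)$ on $\mathbb R^{p+1}$ is $\sqrt2$-Lipschitz, vanishes at $\tilde y$, and is constant in the direction $\tau$. The vector $\tilde\zeta-\tilde y$ has length at most $Ms$ and lies within $2M\sigma s$ of a multiple of $\tau_0$. It therefore lies within $C\sigma s$ of a multiple of $\tau$, and
$$|F_{2s,z'}(\zeta)-F_{s,z}(\zeta)|=|\Phi(\tilde\zeta)|\le C\sigma s.$$
Every point of $B_{s,z}$ is within $Cs$ of $\zeta$, so (12) is proved.

We may thus take $\epsilon_{s,z}=C\sigma(I(s,z))$. A given cube $I$ determines $s$ and arises from at most $C$ values of $z$. By (11),
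$$\sum_{s,z}\epsilon_{s,z}^2\,s\le CL.$$
Let $s_0\to0$ in Lemma 7. Since $L\ge8$, we obtain $|\nu(f)|\le C\sqrt{LQ(\nu)}$. Maximizing over $f$ completes the proof. $\square$

## 5. Two variants

The blocks in (5) break the cyclic symmetry of the Hopfield–Tank network. Our first variant keeps this symmetry, at the price of one more logarithm. We state it without the barrier.

Let $E_t(v)=\sum_kD(v_k,v_{k+t})$, so that $E_1$ is the Hopfield–Tank objective. For $\ell=n/2,n/4,\dots,1$ put

$$Z_\ell=\frac{\ell(\ell+1)(\ell+2)}6,\qquad c_\ell=\frac14\Big(\frac1r+\ell^{-1/4}\Big),\qquad\kappa_\ell=\frac{c_\ell}{2\ell(\ell+1)},$$

$$H_\ell=\frac1{Z_\ell}\sum_{t=1}^\ell(\ell+1-t)E_t,\qquad \tilde g_\ell(v)=H_\ell(v)+\kappa_\ell\big(Q(\nu(v))+2E_0(v)\big).$$

By (3), $E_{t+1}\le E_t+E_1$. Since $Z_\ell=\sum_{t=1}^{\ell}(\ell+1-t)t$, it follows that $H_\ell\le E_1$ on $S$. At local minimum points the reverse inequality nearly holds.

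**Lemma 8.** At every local minimum point of $\tilde g_\ell$ on $S$, we have $E_0=0$ and $(1-c_\ell)E_1\le H_\ell$.

**Proof.** The function $H_\ell$ is affine in each column. If one column changes by $\xi$, the quadratic part of the change in $\tilde g_\ell$ is therefore $-\kappa_\ell Q(\xi)$. As in Lemma 3, this forces $E_0=0$.

Now move $v$ toward the matrix with columns $(v_{k-1}+v_{k+1})/2$. This leaves $\nu(v)$ unchanged. The derivative of $E_t$ in this direction is $E_{t+1}-2E_t+E_{t-1}$, where $E_{-1}=E_1$. Summation by parts and $E_0=0$ turn the first-order condition into

$$\frac{E_{\ell+1}-(\ell+1)E_1}{Z_\ell}+4\kappa_\ell E_1\ge0.$$

The difference $tE_1-E_t$ is nondecreasing in $t$, so it is at most $4\kappa_\ell Z_\ell E_1$ for $t\le\ell$. Hence

$$E_1-H_\ell=\frac1{Z_\ell}\sum_{t=1}^\ell(\ell+1-t)(tE_1-E_t)\le2\ell(\ell+1)\kappa_\ell E_1=c_\ell E_1.\qquad\square$$

**Theorem 4.** Let the cities lie in $\mathbb R^p$. For $\ell=n/2,\dots,1$ let $v^{(\ell)}$ be any local minimum point of $\tilde g_\ell$ on $S$. Suppose that $\tilde g_\ell(v^{(\ell)})\le\tilde g_\ell(v^{(2\ell)})$ for $\ell<n/2$. Then every rounding of $v^{(1)}$ has length at most $CL(\log_2n)^2$. For cities in the unit cube its length is at most $Cn^{1-1/p}$.

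**Proof.** Note that $c_\ell\le\frac12$. Each column of the gradient of $H_\ell+2\kappa_\ell E_0$ is Lipschitz with constant $6/(\ell+2)+4\kappa_\ell\le7/(\ell+1)$. Lemma 2 gives

$$\kappa_\ell Q(\nu(v^{(\ell)}))\le28\Lambda_{n/\ell}/c_\ell. \tag{13}$$

Also $\kappa_{\ell/2}\le5\kappa_\ell$. By Lemma 8 and the descent condition,

$$(1-c_{\ell/2})\,E_1(v^{(\ell/2)})\le\tilde g_{\ell/2}(v^{(\ell)})\le E_1(v^{(\ell)})+140\Lambda_{n/\ell}/c_\ell.$$

Since $E_t\le n\Delta$, we have $H_{n/2}\le6\Delta$, and so $E_1(v^{(n/2)})\le12\Delta$. Since $\sum_\ell c_\ell<2$, we have $\prod_\ell(1-c_\ell)^{-1}\le\exp(4)$. Thus

$$E_1(v^{(1)})\le C\sum_\ell\Lambda_{n/\ell}/c_\ell.$$

By (13) with $\ell=1$ and Lemma 5, the tour length has a bound of the same form. For $\Lambda_m=KL$ use $1/c_\ell\le4r$. For $\Lambda_m=Km^{1-1/p}$ use $1/c_\ell\le4\ell^{1/4}$ and $1-1/p\ge\frac12$. $\square$

Our second variant drops the penalty and keeps the Lagrange multipliers for both families of constraints. It uses randomness instead. Start from the uniform matrix $v\in P$, and perform the following two operations for $m=2,4,\dots,n/2$.

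1. Independently for each block $j$ at level $m$, draw a city $i_j$ from $u_j$. Let $\hat v\in S$ have all its columns in block $j$ equal to $\delta_{i_j}$.
2. Replace $v$ by the minimizer $v'$ of $\langle\nabla G_{2m}(\hat v),w\rangle+\beta b(w)$ over $w\in P$.

The second operation is a single matrix scaling, the one computed by softassign and by the multiplier iteration of Dang and Xu.

**Theorem 5.** Let the cities lie in $\mathbb R^p$ and let $0<\beta\le\Delta/n^2$. After these $\log_2n-1$ exact scalings, a rounding of $v$ has expected length at most $CL\log_2n$. For cities in the unit cube its expected length is at most $Cn^{1-1/p}$.

**Proof.** Condition on $v\in P$. We have $G_{2m}(\hat v)=T_m(\hat v)$, whose mean is $T_m(v)$ by independence. Also $\nu(\hat v)=\ell\sum_j(\delta_{i_j}-u_j)$, so $Q(\nu(\hat v))$ has mean $\ell^2A_m(v)$ by (3).

The concavity of $G_{2m}$, the choice of $v'$, Lemma 1 and (2) give

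$$G_{2m}(v')\le G_{2m}(\hat v)+\frac{12}\ell W(\nu(\hat v))+\Delta.$$

By (4) and Jensen's inequality, the mean of $G_{2m}(v')$ is at most

$$T_m(v)+12\sqrt{\Lambda_mA_m(v)}+13\Lambda_m\le G_m(v)+31\Lambda_m.$$

Initially $G_2\le6\Delta$, and $g_n=G_n$ on $P$. By Lemma 5, the expected length is at most $34\sum_{q=1}^r\Lambda_{2^q}$. $\square$

## 6. Examples

In both examples each city lies at one of two points $X$ and $Y$ at distance one, so $L=2$.

**Example 1.** Local minimality without the coarse levels gives no useful guarantee. Put $n/2$ cities at each point, and take a tour with the pattern $XXYYXXYY\cdots$. Its length is $n/2$.

Every position has one neighbor at each point, so all partial derivatives of $E_1$ equal one. For every $\rho>0$, the objective of (1) therefore has a positive derivative in every nonzero feasible direction. Thus this tour is a strict local minimum point of (1), with ratio $n/4$. It is also a local minimum point of $g_n$, since moving weight to the other point increases $2A_n$ at first order.

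**Example 2.** The order of (7) is attained. Let $r\ge8$ and $\beta_q=0$, and put $n_X=\lfloor n/3\rfloor$ cities at $X$. Consider states at level $m$ in which each block lies entirely at one point and has a neighboring block at the same point. If $a$ blocks lie at $X$, then

$$g_m=T_m+2y^2,\qquad y=a-mn_X/n.$$

The function $g_m$ depends only on the fraction of each block's weight that is moved to the other point. Its derivative in each fraction is at least $4-4|y|$. The state is therefore a local minimum point when $|y|<1$.

For $m=2^q\le n/32$, choose the integer $a$ with $|a-m/3|=2/3$. Then $31/48\le|y|\le33/48$. For $q=1$ this gives $a=0$. For $q\ge2$, arrange the blocks in $\max(1,q-2)$ runs at each point, with at least two blocks in every run.

From one level to the next, $T$ grows by at most $2$. The old state has penalty $8y^2$ at the new level, so the penalty falls by at least

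$$8(31/48)^2-2(33/48)^2>2.$$

The descent condition of Theorem 2 therefore holds.

At the last five levels, keep the number of runs fixed and let $a$ be an integer nearest to $mn_X/n$. This does not increase the objective, since twice the previous $a$ is also an integer. At $m=n$ we have $y=0$, so rounding preserves the pattern. The tour has length $2(r-7)=(\log_2n-7)L$.

## 7. Conclusions

For Euclidean cities in fixed dimension, we have constructed a sequence of barrier problems on the Hopfield–Tank variables in which the choice of local minimum points no longer needs to be controlled. Every descending choice gives a logarithmic approximation ratio, and a constant ratio for uniformly random cities. A barrier descent algorithm attains these bounds in polynomially many iterations.

The constants have not been optimized, and we have made no numerical tests. It remains open whether another sequence of problems of this kind gives a constant ratio for all Euclidean instances. It also remains open what ratio is achieved by lowering the barrier parameter alone in (1).
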